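\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}

\title{Monotone Learning Without Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone learner fits each training item on arrival and never withdraws a class it has granted to an input. Rectified wire networks learn in this way, and their accuracy can collapse when training continues too long. We prove that collapse is not a consequence of monotonicity and fixed memory. A family of concepts can be learned monotonically, with a bounded number of stored exemplars and an error that stays small over an infinite stream, if and only if its VC dimension $d$ is finite. The learner does not know the input distribution, and the number of exemplars depends on neither the length of the stream nor the size of the domain. When the input distribution is known, a deterministic learner keeps its irreversible error below $\epsilon$ on every adversarial stream with $(1+o(1))(d/\epsilon)\ln(1/\epsilon)$ updates, and the coefficient $d$ cannot be replaced by $d-3$. Irreversible errors can be avoided altogether exactly when the star number is finite. Our method also converts extremal theorems about random sets into online container theorems.
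\end{abstract}

A learner that never takes anything back has an obvious virtue: what it has learned stays learned. A nearest-neighbor classifier keeps all its exemplars, and a Bloom filter keeps answering yes to every key it was given. These examples also show the two familiar ways of paying for that virtue. The first has a memory that grows without bound. The second has a fixed memory, and eventually answers yes to everything.

\citet{esy} made irreversibility the basis of a neural network model. Their rectified wire networks learn an item by raising biases until the output for its class is zero, and an output that has reached zero stays there. In their experiments, the accuracy of smaller networks rises, peaks, and then collapses as wrong outputs also reach zero. They suggest that irreversibility may nevertheless be harmless, because good learned states may be plentiful. This leaves a question that is not tied to any architecture. Which concepts can be learned by a device of fixed size that must fit every new item at once, may never retract, and is never switched off?

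There are reasons to expect few. An infinite stream eventually presents inputs too rare to appear in any bounded sample. Memorizing them exhausts the memory, while generalizing from them risks errors that cannot be undone. Nor can we wait for the surprises to stop, since even thresholds on a line have no finite mistake bound \citep{littlestone}. We show, for noise-free data, that the answer is nevertheless everything that is PAC learnable.

Several earlier ideas come close. The reliable learners of \citet{rs} commit only when certain, and their reach is measured by the star number \citep{hy,hanneke}. For a given distribution, the sets in a VC family can be enclosed in finitely many slightly larger sets \citep{an}. The number needed is bounded uniformly over distributions for halfspaces, but not for general VC families \citep{bkms}. \citet{ghms} predict adversarially injected items by abstaining. They assume the input distribution is known, and make $O(d^2\log\tau)$ mistakes on $\tau$ items. \citet{yb} remove that assumption, in a harder setting with no clean sample, at a cost that also grows with $\tau$. Both learners are free to retract. Finally, \citet{my} removed the factor $\log\tau$ from the size of sample compression schemes. Their compressor sees the whole data set at once, but we borrow its use of the dual VC dimension.

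Our results are as follows.

\begin{itemize}
\item Every family of finite VC dimension has a monotone learner of fixed size whose error stays small forever, under every input distribution (theorem \ref{thm:main}). No other family has one.

\item After an initial random sample, this learner tolerates any fixed infinite stream. It makes only $O(d\log(2d/\epsilon))$ wrong predictions, and all its abstentions fall in one set of expected measure at most $\epsilon$.

\item With a known input distribution, no random sample is needed and the stream may be fully adversarial. The number of updates is, to leading order, the classical bound on the size of an $\epsilon$-net, and this is nearly sharp (theorems \ref{thm:known} and \ref{thm:lower}).

\item Bounds on the largest admissible subset of a random set imply container theorems, which moreover hold online (theorem \ref{thm:containers}).

\item Zero irreversible error is possible with fixed size exactly when the star number is finite. The lower bound applies to rectified wire networks of every architecture (theorem \ref{thm:star}).

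\item Every family that is PAC learnable in polynomial time has a tractable monotone learner with an exponentially long lifetime (theorem \ref{thm:efficient}).
\end{itemize}

The positive results concern the monotone principle itself. They use new learners, and make no claim about the sequential deactivation algorithm of \citet{esy}.

\section{Monotone learners}\label{sec:model}

Let $X$ be a countable set of inputs, which allows for analog data of unbounded precision. A \textit{concept} is a function $X\to\{0,1\}$, and an \textit{item} is a pair $(x,c)\in X\times\{0,1\}$. The learner knows a family $F$ of concepts. It receives a stream of items $(x,f(x))$, labeled by an unknown $f\in F$, and is judged on a distribution $P$ on $X$.

\begin{defn}
A monotone learner reads items $z_1,z_2,\ldots$ and maintains sets of items $Z_0\subseteq Z_1\subseteq\cdots$ with $z_t\in Z_t$. The damage and the gap of a set $Z$ are, respectively,
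\[
P\{x:(x,1-f(x))\in Z\}\qquad\text{and}\qquad P\{x:(x,f(x))\notin Z\}.
\]
The error $\err(Z)$ is the probability of the union of these two events.
\end{defn}

An input is thus classified correctly only if it has been granted the right class and not the wrong one. The gap can be closed by more training. Damage is permanent.

A rectified wire network is an acyclic graph with fixed weights $w_j>0$. The values of its input nodes encode $x$, and the other nodes compute
\[
v_j=w_j\sum_{i\to j}\max(0,v_i-b_{i\to j}).
\]
There is an output $v_c$ for each class, and we put $Z=\{(x,c):v_c(b,x)=0\}$. If each item is learned by raising the biases $b$ until its output is zero, the network is a monotone learner. Its damage is the statistic $\langle 0_{\mathrm{err}}\rangle$ of \citet{esy}. Their experiments mostly use a relaxed rule that may stop before the output reaches zero. We impose the strict rule throughout.

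We measure memory in exemplars, as in sample compression.

\begin{defn}
A learner has size $k$ if its entire state is a list of at most $k$ items from the stream, and $Z$ is a function of this list. On reading an item it may append the item and delete entries, by a deterministic rule that sees only the list and the item. It is accretive if it never deletes.
\end{defn}

An accretive learner of size $k$ changes its state at most $k$ times in its life.

\begin{defn}
The family $F$ is learnable without collapse if, for every $\epsilon>0$, there are a monotone learner of finite size and a time $n_0$ such that
\[
\E\Big[\sup_{t\ge n_0}\err(Z_t)\Big]\le\epsilon
\]
for all $P$ and all $f\in F$, when the inputs are drawn independently from $P$.
\end{defn}

To handle several classes, run one learner for each class against the rest. The sizes and the error bounds add.

\section{Notation}

A concept $g$ \textit{errs} on $(x,c)$ if $g(x)\ne c$. For a list $T$ of items, $V(T)$ is the set of concepts in $F$ that err on none of them. \textit{Random items} are items $(x,f(x))$ whose inputs are drawn independently from $P$.

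The VC dimension of $F$ is $d$, and we assume $d\ge1$. The dual dimension $d^*$ is the VC dimension of the sets $\{g\in F:g(x)=1\}$, $x\in X$. It satisfies $d^*<2^{d+1}$ \citep{assouad}, and $d^*\le n$ for $n$-bit inputs.

We use two standard facts. First, $F$ induces at most
\[
\Pi(n)=\sum_{i\le d}\binom ni
\]
labelings on $n$ inputs \citep{sauer}. Second, there is an absolute constant $C$ such that, for any family of sets $S$ of VC dimension at most $v$, with $v\ge 1$, and the empirical measure $\hat\mu$ of $n$ independent draws from any distribution $\mu$,
\begin{equation}\label{eq:vc}
\E\sup_S|\hat\mu(S)-\mu(S)|\le C\sqrt{v/n}
\end{equation}
\citep[theorem 8.3.23]{vershynin}.

We will apply \eqref{eq:vc} to the sets $\{g\in F:g\text{ errs on }z\}$, indexed by items $z$. These are the dual sets and their complements. Their VC dimension is at most $2d^*+1$, because on $2d^*+2$ concepts they cut out at most $2\sum_{i\le d^*}\binom{2d^*+2}{i}<2^{2d^*+2}$ subsets.

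\section{Worst-fit learning}\label{sec:worst}

Suppose the target is known to lie in $V\subseteq F$, and we hold a fresh sample $R$. It is tempting to grant every label proposed by a concept that fits $R$. This can be ruinous. If $V$ contains the zero concept and the indicators of all single inputs, and the target is zero, then every input outside $R$ is granted both classes. We will instead trust the concepts that fit $R$ worst.

\begin{defn}
For a list $R$ of items and a nonempty $V\subseteq F$, let $a(R,V)$ be the largest number of entries of $R$ on which one concept in $V$ errs. An item $z$ passes the test $(R,V)$ if some concept attaining this maximum does not err on $z$. For a list $R$ of $n$ random items, put $A_n(V)=\E\,a(R,V)$.
\end{defn}

For each $x$, at least one of $(x,0)$ and $(x,1)$ passes. The quantity $A_n(V)$ is nondecreasing in $n$ and in $V$. It will measure progress, much as the probability of shattering does for \citet{ghms}. Our first lemma shows that it also controls damage.

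\begin{lem}\label{lem:damage}
Fix $V$. If $R$ consists of $m$ random items, the set of items that pass $(R,V)$ has expected damage at most $A_{m+1}(V)/(m+1)$.
\end{lem}
\begin{proof}
Append another random item $(x,f(x))$ to $R$ to obtain $R'$. Call a position of $R'$ critical if deleting it lowers $a(R',V)$. If $(x,1-f(x))$ passes $(R,V)$, some maximizer for $R$ also errs on the new item, so the last position is critical.

Any fixed maximizer for $R'$ errs at every critical position. There are therefore at most $a(R',V)$ such positions. The $m+1$ positions are exchangeable, which gives the bound.
\end{proof}

An initial sample makes $A_{m+1}$ small, by the double sampling argument of \citet{vc}.

\begin{lem}\label{lem:start}
Let $T_0$ consist of $m+1$ random items. With probability at least $1-\delta$,
\[
A_{m+1}(V(T_0))\le 2\log_2\big(4\Pi(2m+2)/\delta\big).
\]
\end{lem}
\begin{proof}
Let $R$ be an independent copy of $T_0$, and put $a=a(R,V(T_0))$. Swapping corresponding entries of $T_0$ and $R$ by independent fair coins preserves their joint distribution. Given the $2m+2$ items, there are at most $\Pi=\Pi(2m+2)$ error patterns. A pattern with at least $j$ errors has them all land in $R$ with probability at most $2^{-j}$. Hence $\Pr[a\ge j]\le\Pi\,2^{-j}$, and
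\[
\E\,2^{a/2}\le\Pi\sum_{j\ge0}2^{-j/2}\le4\Pi .
\]
Apply Jensen's inequality to $R$, and then Markov's inequality to $T_0$.
\end{proof}

An item that fails a test refutes all its maximizers, so learning the item lowers $a(R,V)$. It need not lower $A_m(V)$ appreciably. A very long stream can contain, for each possible $R$, an item that defeats just that $R$. A union bound over the stream would exclude this, but would make the memory depend on the length of the stream. We avoid the union bound by repeating the tests on two levels. Fix
\[
r=\lceil64C^2d\,\rceil,\qquad s=\lceil256C^2(2d^*+1)\rceil .
\]

\begin{defn}
A panel consists of $s$ independent lists $R_1,\ldots,R_s$, each of $m$ random items. Its container, relative to $V$, is the set of items that pass at least $s/2$ of the tests $(R_j,V)$. Its first miss, on a given stream, is the first item outside the container, if there is one.
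\end{defn}

A container grants at least one class to every input. By lemma \ref{lem:damage} and Markov's inequality, its expected damage is at most
\begin{equation}\label{eq:panel}
2A_{m+1}(V)/(m+1).
\end{equation}
The key point is that the first misses of independent panels, taken together, lower $A_m$.

\begin{lem}\label{lem:progress}
Fix a list $T$ and a possibly infinite stream, both labeled by $f$. Run $r$ independent panels on this stream, with containers relative to $V(T)$. With probability at least $1/2$, either some panel never misses, or the list $T'$ formed by adding the $r$ first misses to $T$ satisfies
\[
A_m(V(T'))\le A_m(V(T))-\tfrac1{16}.
\]
\end{lem}
\begin{proof}
Write $V=V(T)$, and let $p$ be the probability that a panel ever misses. If $p\le1/2$ there is nothing to prove. Otherwise let $\mu$ be the distribution of the first miss $Y$, given that it exists, and define
\[
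V_\mu=\big\{g\in V:\ \mu\{z:g\text{ errs on }z\}\le\tfrac14\big\}.
\]
This set is not random, and it contains $f$.

Given that all $r$ panels miss, their first misses are independent draws from $\mu$. By \eqref{eq:vc} and Markov's inequality, with conditional probability at least $1/2$ they estimate the $\mu$-error of every concept to within $1/4$. In that case $V(T')\subseteq V_\mu$. It remains to show that $A_m(V_\mu)\le A_m(V)-1/16$.

Call a list $R$ \textit{lowered} if $a(R,V_\mu)<a(R,V)$, and let $\beta$ be the probability that a list of $m$ random items is lowered. Because $a$ takes integer values,
\[
A_m(V)-A_m(V_\mu)\ge\beta .
\]
For each $R$ fix a concept $g_R\in V_\mu$ attaining $a(R,V_\mu)$. If $R$ is not lowered, $g_R$ is also a maximizer in $V$. Thus an item $z$ can fail $(R,V)$ only if $R$ is lowered or $g_R$ errs on $z$.

Put $e(z)=\Pr_R[g_R\text{ errs on }z]$. Every $g_R$ lies in $V_\mu$, so
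\begin{equation}\label{eq:mean}
\E_{z\sim\mu}\,e(z)\le\tfrac14 .
\end{equation}
Now consider one panel $R_1,\ldots,R_s$. Let $\hat\beta$ be the fraction of its lists that are lowered, and let $\hat e(z)$ be the fraction of the concepts $g_{R_j}$ that err on $z$. These concepts are independent and identically distributed. By \eqref{eq:vc} for the dual sets,
\[
\Delta=\sup_z|\hat e(z)-e(z)|\qquad\text{satisfies}\qquad\E\,\Delta\le\tfrac1{16}.
\]
The supremum covers the first miss $Y$, even though $Y$ depends on the panel. When $Y$ exists it fails more than half the tests, so
\[
\tfrac12\le\hat\beta+e(Y)+\Delta .
\]
Take expectations over the event that $Y$ exists and use \eqref{eq:mean}:
\[
\frac p2\le\beta+\frac p4+\frac1{16}.
\]
Since $p>1/2$, this gives $\beta\ge1/16$.
\end{proof}

The learner has two more parameters, the test length $m$ and a number of rounds $K$. It starts with $Z$ empty, and every item it stores is added to $Z$.

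\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: worst-fit learning}
\begin{enumerate}
\item Store the first $n_0=m+1+Krsm$ items. Let $T=T_0$ be the first $m+1$ of them. Divide the rest into $r$ panels for each of $K$ rounds.
\item For each round in turn:
\begin{enumerate}
\item Add to $Z$ the containers of its $r$ panels, relative to $V(T)$.
\item Read items until all $r$ panels have missed. Store an item exactly when it is, in this round, the first miss of one of them.
\item Add these first misses to $T$.
\end{enumerate}
\item If round $K$ ends, set $Z=X\times\{0,1\}$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{thm}\label{thm:main}
Let $F$ have finite VC dimension $d$, and let $0<\epsilon<1$. For suitable $m$ and $K$, Algorithm 1 is an accretive monotone learner of size
\[
O\Big((d^*+1)\,\frac{d^5}{\epsilon}\log^3\frac{2d}{\epsilon}\Big)
\]
with the following property, for every $P$ and every $f\in F$. If the first $n_0$ items are random, and the rest of the stream is any sequence labeled by $f$ and independent of them, then
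\[
\E\Big[\sup_{t\ge n_0}\err(Z_t)\Big]\le\epsilon .
\]
\end{thm}
\begin{proof}
During a round, some panel has not yet missed, and an item that is not stored lies in its container. So $z_t\in Z_t$ always holds. Items that are not stored have no effect, and the state can be rebuilt by replaying the stored list. The learner is therefore accretive, of size $n_0+Kr$.

Put
\[
h=\big\lceil2\log_2\big(16\Pi(2m+2)/\epsilon\big)\big\rceil,\qquad K=64h,
\]
and choose $m$ so that $m\ge4Krh/\epsilon$. As $h=O(d\log m+\log(1/\epsilon))$, we can take $m=O(d^3\epsilon^{-1}\log^2(2d/\epsilon))$. Then $K=O(d\log(2d/\epsilon))$, and the size is as stated.

From time $n_0$ on, every input has been granted a class, so the error equals the damage. It suffices to bound the expected damage of $\bigcup_tZ_t$. By lemma \ref{lem:start}, $A_{m+1}(V(T_0))\le h$ except with probability $\epsilon/4$. Condition on such a $T_0$, and on the stream after time $n_0$.

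The panels of a round play no part in any earlier decision to store an item. They are therefore independent of the list $T$ and of the position in the stream at which the round begins. By \eqref{eq:panel}, and because $V(T)\subseteq V(T_0)$, all the containers together do expected damage at most
\[
Kr\cdot\frac{2h}{m+1}\le\frac\epsilon2 .
\]
Stored items do no damage.

It remains to consider step 3. Call a round wasted if it ends without lowering $A_m(V(T))$ by at least $1/16$. This quantity starts at no more than $h$, never increases, and is nonnegative. If all $K$ rounds end, at least $K-16h=3K/4$ of them are wasted. By lemma \ref{lem:progress}, each round is wasted with probability at most $1/2$, given the earlier rounds. The number of wasted rounds is thus dominated by a binomial variable with parameters $K$ and $1/2$. Hoeffding's inequality bounds the probability of reaching step 3 by $e^{-K/8}\le\epsilon/4$.

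The three contributions sum to at most $\epsilon$.
\end{proof}

\begin{cor}
A family is learnable without collapse if and only if its VC dimension is finite.
\end{cor}
\begin{proof}
One direction is theorem \ref{thm:main}. For the other, take a learner of size $k$ and let $P$ be uniform on $n$ shattered inputs. The learner has at most $(2n+1)^k$ states. For a uniformly random labeling of these inputs, a given state has error below $1/4$ with probability at most $e^{-n/8}$. When $n$ is large, some target therefore gives every state error at least $1/4$.
\end{proof}

Let the learner predict $c$ on an input that has been granted only class $c$, and abstain on an input that has been granted both.

\begin{cor}
In the setting of theorem \ref{thm:main}, the learner makes $O(d\log(2d/\epsilon))$ wrong predictions after time $n_0$. All its abstentions lie in a single set whose expected $P$-measure is at most $\epsilon$.
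\end{cor}
\begin{proof}
A wrongly predicted item lies outside every container of the current round, so it ends the round. This happens at most $K$ times. An input granted both classes is counted in the damage.
\end{proof}

So a small, permanent region of abstention gives every VC family a finite mistake bound. The later items may come from any other source, or any succession of sources, independent of the initial sample. Each is retained, and accuracy on $P$ is preserved.

\section{Adversarial streams}\label{sec:known}

We now suppose that $P$ is known. The learner receives no random labeled items at all, and the stream may be chosen by an adversary who sees its state. We first reverse the roles, so that it is the learner who decides which items are to be taken as true.

\begin{defn}
Let $U$ be a finite set, and let $\mathcal I$ be a nonempty family of subsets of $U$, closed under taking subsets. Let certain pairs $(T,Z)$ of subsets be called good, including $(\emptyset,\emptyset)$. The offer game starts at $(\emptyset,\emptyset)$. In each move, Proposer offers some $u\notin Z$ with $T\cup\{u\}\in\mathcal I$. Chooser either accepts, adding $u$ to both $T$ and $Z$, or declines, adding it only to $Z$. Chooser loses as soon as the position is not good, and otherwise wins when no offer is possible.
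\end{defn}

The first half of the next proof is the derandomization of games used by \citet{spencer} and \citet{bbktw}.

\begin{lem}\label{lem:game}
Let Chooser accept each offer $u$ independently with a probability $p(u)$. Suppose that this wins with positive probability against every deterministic Proposer. Then there is a deterministic accretive procedure with the following behavior on every stream whose set of entries lies in $\mathcal I$. It maintains a growing set $Z$ containing all entries read, it stores an entry exactly when the entry is outside $Z$, and the set $T$ of stored entries always makes $(T,Z)$ good.
\end{lem}
\begin{proof}
The game is finite and has perfect information, so one player has a winning strategy. A winning strategy for Proposer would beat every sequence of replies, including the random ones. Hence Chooser has a deterministic winning strategy $\sigma$.

The procedure plays a private game against $\sigma$. As long as there is a legal offer that $\sigma$ would decline, it makes the first such offer in a fixed order of $U$. When there is none, it reads the stream. Entries in $Z$ are ignored. An entry outside $Z$ is a legal offer, because $T$ consists of stream entries, and so $\sigma$ must accept it. The procedure offers and stores this entry, and returns to making offers that are declined.

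The whole play is determined by the stored list. Every position is good because $\sigma$ wins.
\end{proof}

The random Chooser samples from an adaptive sequence. In general the accuracy of such sampling is governed by the Littlestone dimension \citep{alln}. Here each item is offered at most once, so the coins can be tossed in advance, and the VC dimension suffices.

\begin{thm}\label{thm:known}
Let $F$ have finite VC dimension $d$, let $0<\epsilon\le1/10$, and put $\ell=\ln(1/\epsilon)$. For every $P$ there is an accretive monotone learner of size
\[
k=\frac d\epsilon\big(\ell+2\ln\ell+O(1)\big)
\]
whose damage is at most $\epsilon$ at all times, on every stream labeled by any $f\in F$. It stores an item exactly when the item is outside $Z$. On a stream of random items, $\E\err(Z_t)\le\epsilon+k/(t+1)$.
\end{thm}
\begin{proof}
First let $X$ be finite, with total mass at most $1$. Give the item $(x,c)$ the mass $P(x)$, and write $\|Z\|$ for the mass of a set of items. Let $W_g$ be the set of items on which $g$ errs. We play the offer game on $U=X\times\{0,1\}$, with $\mathcal I=\{T:V(T)\ne\emptyset\}$. A position is good if
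\[
|T|\le k\qquad\text{and}\qquad\|Z\cap W_g\|\le\epsilon\quad\text{for all }g\in V(T).
\]
The procedure of lemma \ref{lem:game} then has the required size and damage, since $f\in V(T)$.

To verify the hypothesis of that lemma, fix a deterministic Proposer and put
\[
m=\frac d\epsilon(\ell+2\ln\ell+5),\qquad k=\Big\lceil\frac{(1+\epsilon)m}{1-1/(2\ell)}\Big\rceil .
\]
Place a Poisson number of red points, with mean $mP(x)$, independently on each item $(x,c)$. Chooser accepts an item if it carries a red point. Place blue points independently by the same rule. They do not affect the play. Let $(T,Z)$ be the final position.

\textit{Loss by damage.} Let $\mathcal B$ be the event that some $g\in V(T)$ has $\|Z\cap W_g\|>\epsilon$. Let $n(u)$ be the number of points of both colors on $u$, and $N=\sum_un(u)$. For $g\in F$ define
\[
M_g=\prod_{u\in Z\cap W_g}2^{n(u)}\,\mathbf 1[u\text{ has no red point}].
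\]
Given the numbers $n(u)$, the colors are independent fair coins. Each offer depends only on the colors at items already offered, and each new factor has conditional mean $1$. The partial products form a martingale of bounded length, so $M_g$ has conditional mean $1$.

The variable $M_g$ depends on $g$ only through its errors on the occupied items, and there are at most $\Pi(N)$ such error patterns. As $N$ is Poisson with mean at most $4m$,
\[
\E\max_gM_g\le\E\,\Pi(N)\le\sum_{i\le d}\frac{(4m)^i}{i!}\le\Big(\frac{4em}d\Big)^d .
\]
Now condition instead on red points for which $\mathcal B$ holds, and fix a $g$ that witnesses it. The set $Z\cap W_g$ has no red point, since $g\in V(T)$. Its number $J$ of blue points is Poisson with mean greater than $m\epsilon$. So the conditional mean of $M_g=2^J$ exceeds $e^{m\epsilon}$. Therefore
\[
\Pr[\mathcal B]\le e^{-m\epsilon}\Big(\frac{4em}d\Big)^d
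=\Big(\frac{4(\ell+2\ln\ell+5)}{e^4\ell^2}\Big)^d\le\frac1{3\ell},
\]
where we used $\ell+2\ln\ell+5\le4.25\,\ell$ for $\ell\ge2$.

\textit{Loss by size.} A good position reached in the game has $\|Z\|\le1+\epsilon$, because $V(T)$ contains some $g$, and the items outside $W_g$ have mass at most $1$. Call an offer early if $\|Z\|\le1+\epsilon$ after it is added to $Z$. Whether an offer is early is determined before the reply. An item $(x,c)$ is accepted with probability at most $mP(x)$, so the expected number of accepted early offers is at most $(1+\epsilon)m$. If $|T|$ reaches $k+1$, the preceding position was good, and $k$ early offers were accepted. By Markov's inequality this has probability at most $1-1/(2\ell)$.

The two loss probabilities sum to less than $1$, and lemma \ref{lem:game} applies.

For countable $X$, choose a finite subset whose complement has mass at most $\epsilon^2$. Grant both classes on the complement from the start, and use the finite result with $\epsilon-\epsilon^2$. This changes only the $O(1)$ term.

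Finally, on a random stream, item $t+1$ is stored with probability equal to the expected gap of $Z_t$. These probabilities are nonincreasing and sum to at most $k$. The expected gap is therefore at most $k/(t+1)$.
\end{proof}

An $\epsilon$-net for a set system is a set of points that meets every member of measure at least $\epsilon$. \citet{kpw} proved that, for fixed $v\ge2$ and $\epsilon\to0$, there are finite systems of VC dimension at most $v$ whose $\epsilon$-nets all have size at least
\begin{equation}\label{eq:kpw}
\Big(v-2+\frac2{v+2}-o(1)\Big)\frac1\epsilon\ln\frac1\epsilon .
\end{equation}

\begin{thm}\label{thm:lower}
For fixed $d\ge3$ and $\epsilon\to0$, there are families of VC dimension at most $d$, and distributions $P$, for which every accretive monotone learner with damage at most $\epsilon$ on all streams has size at least
\[
\Big(d-3+\frac2{d+1}-o(1)\Big)\frac1\epsilon\ln\frac1\epsilon .
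\]
\end{thm}
\begin{proof}
Take the system in \eqref{eq:kpw} with $v=d-1$ and parameter $\epsilon+\epsilon^2$. Let $F$ consist of the indicators of its sets and the zero concept. Adding one concept raises the VC dimension by at most one.

Present every input with class $0$, and let $T$ be the stored list. The resulting $Z$ contains all items $(x,0)$. The stream $T$ alone leads to the same list, and hence to the same $Z$. If a set $S$ of the system avoids the inputs of $T$, this shorter stream is also labeled by the indicator of $S$, and the damage for that target is at least $P(S)$. So $P(S)\le\epsilon$, and the inputs of $T$ form an $(\epsilon+\epsilon^2)$-net.
\end{proof}

The upper bound of \citet{kpw} for $\epsilon$-nets is $(1+o(1))(d/\epsilon)\ln(1/\epsilon)$, and comes from random sampling. Theorem \ref{thm:known} attains the same bound when an adversary supplies the points. By deciding which items to grant, the learner forces the adversary to hand over a net.

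\section{Containers}

With a single class, a monotone learner encloses an unknown set in a growing superset. In combinatorics the stored list is called a fingerprint and the superset a container. The container theorems of \citet{bms} and \citet{st} imply extremal theorems for sparse random sets, such as those of \citet{cg} and \citet{schacht}. Lemma \ref{lem:game} gives an implication in the opposite direction, for an arbitrary family.

\begin{thm}\label{thm:containers}
Let $\mathcal I$ be a nonempty family of subsets of a finite set $U$, closed under taking subsets. Let $S$ contain each element of $U$ independently with probability $p\in(0,1)$. Suppose that, with probability greater than $1/2$, every member of $\mathcal I$ contained in $S$ has at most $k$ elements, where $k$ is an integer. Then an accretive procedure can read any member of $\mathcal I$, in any order, store at most $k$ elements, and keep all elements read inside a growing set of size less than $(k+1)/p$.
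\end{thm}
\begin{proof}
Call $(T,Z)$ good if $|T|\le k$ and $|Z|<(k+1)/p$. Let Chooser accept exactly the elements of $S$. Since $T\subseteq S$ and $T\in\mathcal I$, a loss with $|T|>k$ has probability less than $1/2$.

In any other loss, at most $k$ of the first $n=\lceil(k+1)/p\rceil$ offers are accepted. Successive replies are independent coins of bias $p$. Every median of the binomial distribution is at least $\lfloor np\rfloor\ge k+1$ \citep{kb}, so this loss has probability at most $1/2$. Now apply lemma \ref{lem:game}.
\end{proof}

For example, fix $\gamma>0$ and let $p=c\,n^{-1/2}$, with $c$ large enough. With probability tending to $1$, every triangle-free subgraph of the random graph $G(n,p)$ has at most $(1/4+\gamma)pn^2$ edges \citep{cg,schacht}. Hence, for large $n$, the edges of any triangle-free graph can be read in adversarial order and kept inside a growing graph with at most $(1/4+2\gamma)n^2$ edges, which changes only $O_\gamma(n^{3/2})$ times.

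The standard theorems say more about the structure of their containers, and \citet{cs} describe that structure in terms of random subsets. In those constructions the algorithm chooses the order in which elements are examined. Theorem \ref{thm:containers} controls only the size, but leaves the order to an adversary.

\section{Learning without damage}

Our learners tolerate a small amount of permanent damage. We now determine when this can be avoided.

\begin{defn}[\citealp{hy}]
A star of size $n$ consists of inputs $x_1,\ldots,x_n$ and concepts $f_0,\ldots,f_n\in F$ such that, for $1\le i,j\le n$, $f_i(x_j)\ne f_0(x_j)$ exactly when $i=j$. The star number is the supremum of the sizes of stars.
\end{defn}

Thresholds have star number $2$. Conjunctions of $n$ Boolean variables, with the constant zero included, have star number $2^n$. For halfplanes the star number is infinite.

Part (a) of the next theorem is the reliable learner of \citet{rs}, with the analysis of \citet{hy}. Part (b) is close in spirit to the identification, by \citet{hanneke}, of the star number with the VC dimension of disagreement regions.

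\begin{thm}\label{thm:star}
\begin{enumerate}
\item[(a)] If the star number $\sigma$ is finite, there is a monotone learner of size $\sigma$ that never does damage. On a stream of random items, $\E\err(Z_t)\le\sigma/(t+1)$.
\item[(b)] For each $k\ge2$ there is an $n=O(k\log k)$ with the following property. If $F$ has a star of size $n$, every monotone learner of size $k$ suffers damage at least $1/n$, with probability at least $1/8$, on random items from some $P$ and $f$. The same holds, with $n=O(N^2)$, for every monotone learner that trains the biases of a rectified wire network with $N$ edges.
\end{enumerate}
\end{thm}
\begin{proof}
(a) After each item, prune the list to a minimal sublist $T$ with the same $V(T)$. For each remaining entry there is a concept that errs on that entry alone. The entries therefore form a star with $f_0=f$, and $|T|\le\sigma$. Let $Z$ consist of the items on which no member of $V(T)$ errs. This set grows, contains the stream, and does no damage.

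Among $t+1$ items, those whose labels are not implied by the others also form a star. By exchangeability, the expected gap is at most $\sigma/(t+1)$.

(b) Take $n$ divisible by $4$, and let $P$ be uniform on a star of size $n$. Put $Y=\{i:(x_i,f_0(x_i))\in Z\}$. Suppose that, on streams from $P$ labeled by $f_0$, the set $Y$ can take at most
\begin{equation}\label{eq:patterns}
\tfrac12(4/3)^{n/2}
\end{equation}
values. Run the learner until $n/2$ distinct inputs have appeared. Their index set $S$ is uniformly distributed, and $S\subseteq Y$.

A fixed set of size at most $3n/4$ contains $S$ with probability at most $(3/4)^{n/2}$. So $|Y|>3n/4$ with probability at least $1/2$, and $\E|Y\setminus S|\ge n/8$. Some index $i$ therefore lies in $Y\setminus S$ with probability at least $1/8$. On this event the stream so far is the same under $f_i$ as under $f_0$, and $x_i$ has been granted the wrong class for $f_i$.

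It remains to count the values of $Y$. A learner of size $k$ has at most $(n+1)^k$ lists, which is below \eqref{eq:patterns} for a suitable $n=O(k\log k)$.

For a network, fix an item $(x,c)$ and a set $A$ of edges. Let $L_A(b)$ be the value of output $c$ when the edges in $A$ transmit $v_i-b_{i\to j}$ without rectification, and the other edges transmit zero. This is an affine function of $b\in\mathbb R^N$. Because the weights are positive, induction through the network gives $L_A\le v_c$, with equality when $A$ is the set of edges with positive output. Thus $v_c=0$ exactly when every $L_A\le0$.

The set $Y$ is therefore determined by which of $n2^N$ affine functions on $\mathbb R^N$ are positive. By the standard count for arrangements of halfspaces, it takes at most $(n2^N+1)^N$ values. This is below \eqref{eq:patterns} for a suitable $n=O(N^2)$.
\end{proof}

In particular, a rectified wire network that learns conjunctions of $n$ variables by the strict rule, with no risk of an irreversible error, needs $\Omega(2^{n/2})$ edges. This holds for every choice of architecture, weights and bias updates.

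\section{Tractability}

An item $z$ passes $(R,V(T))$ exactly when requiring consistency with $z$ leaves the maximum number of errors on $R$ unchanged. Algorithm 1 can therefore be run in time polynomial in its size, given an oracle for weighted empirical risk minimization over $F$. Such an oracle may be expensive even when $F$ is easy to learn. If an exponentially long lifetime is enough, the filtering idea of \citet{schapire} removes the need for it.

\begin{thm}\label{thm:efficient}
Suppose a family on $\{0,1\}^n$ is PAC learnable in polynomial time. For every $0<\epsilon<1$ and every $\tau$ there is a randomized monotone learner whose memory, time per item, and start-up time $n_0$ are polynomial in $n$, $1/\epsilon$ and $\log\tau$, and which on random items satisfies
\[
\E\Big[\max_{n_0\le t\le\tau}\err(Z_t)\Big]\le\epsilon .
\]
\end{thm}
\begin{proof}
Put $K=\lceil\log_2(4\tau/\epsilon)\rceil$. Let $m$ items suffice for the PAC algorithm to reach error $\epsilon/(8K)$ with failure probability $\epsilon/(4K)$. Store the first $Km$ items as $K$ reserves. As before, stored items join $Z$.

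In stage $i=1,\ldots,K$, let $U_i$ be the set of inputs misclassified by all the earlier hypotheses $h_1,\ldots,h_{i-1}$. Store the next $m$ items with input in $U_i$. Mix them with reserve $i$, by fair coins, to obtain $m$ independent items from the average of $P$ and $P(\,\cdot\mid U_i)$. Learn $h_i$ from these, and add all items $(x,h_i(x))$ to $Z$. Items with input outside $U_i$ are already in $Z$. If an input in $U_{K+1}$ arrives after the last stage, grant everything.

Except with probability $\epsilon/4$, each $h_i$ has error at most $\epsilon/(4K)$ under both $P$ and $P(\,\cdot\mid U_i)$. The hypotheses then do total damage at most $\epsilon/4$. Moreover $P(U_{K+1})\le2^{-K}$ if all stages are completed, so everything is granted by time $\tau$ with probability at most $\epsilon/4$. From time $n_0=(K+1)m$ on, the error equals the damage.
\end{proof}

\section{Discussion}

The suggestion of \citet{esy}, that a learner need never go back, is correct in principle for every family of finite VC dimension. A fixed memory suffices, and the only permanent price is a region of arbitrarily small measure where classification is ambiguous. For families of infinite star number that price cannot be zero. The restriction to noise-free data is inherent in the strict rule, since an input that appears with both labels must become ambiguous.

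The learners that avoid collapse are conservative in one sense only. They update rarely, but they do not make the smallest change that fits the current item. Each update grants enough further items to ensure that later surprises are informative. This is explicit in lemma \ref{lem:game}, where every item the winning strategy would decline is granted in advance. We do not know whether norm-minimizing updates can have the same effect in a natural network architecture.

Two questions remain about unknown distributions. The size in theorem \ref{thm:main} is linear in $d^*$, which can be exponential in $d$, and we do not know whether a polynomial in $d$ and $1/\epsilon$ always suffices. The proof also needs the stream to be independent of the stored panels, whereas theorem \ref{thm:known} allows full adaptivity but needs $P$. Whether one can have both an unknown distribution and an adaptive stream is open.

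\end{document}
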